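# Optimal Region Search with Error Bounds That Do Not Grow with the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal region search with submodular maximization (ORS-SM) asks for a connected subgraph of an undirected network, of edge cost at most $\Delta$, that maximizes a monotone submodular function. Chen et al. gave an $O(\sqrt{\Delta/b_{min}})$-approximation, where $b_{min}$ is the least edge cost. The recent orienteering algorithm of Belgi and Nutov yields $O(\log(2+\Delta/b_{min}))$. Both ratios get worse as the budget grows. We give deterministic polynomial-time algorithms whose ratios do not.

For every monotone submodular objective we obtain the ratio $O(\log^2(2+\min\{W/\Delta,\Lambda\}))$. Here $W$ is the cost of a minimum spanning tree, and $\Lambda$ is the sum of the singleton values divided by the optimum. For objectives that are additive on sets more than $D\le\Delta$ apart, we obtain $O(\log(2+D/b_{min}))$. A corollary is an $O(\log^2 L\log g)$-approximation for Group Steiner Tree on general graphs with $g$ groups of size at most $L$. The worst case in terms of $\Delta/b_{min}$ alone is not improved.

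## 1 Introduction

Location-based services often have to choose a part of a road network, such as a district to explore or an area to advertise in. Chen et al. [2020] model this task as ORS-SM. A region is a connected subgraph, its cost is the sum of its edge costs, and its value is a submodular function of its locations. Their main theorem gives a polynomial-time $O(\sqrt{\Delta/b_{min}})$-approximation.

The best polynomial-time ratio known to us is $O(\log(2+\Delta/b_{min}))$, which follows from the work of Belgi and Nutov [2026]. Under a standard complexity assumption, the exponent of this logarithm cannot be lowered (Section 6.3). This does not mean that large budgets are what make the problem hard.

Consider a network with $n$ nodes and unit edge costs, and let $\Delta=n/\log n$. The bound of Chen et al. is close to $\sqrt n$, and that of Belgi and Nutov is $O(\log n)$. Cutting a spanning tree into feasible parts and keeping the best part also gives $O(\log n)$. We obtain $O((\log\log n)^2)$ on these instances, for every monotone submodular objective.

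The table compares the guarantees. Section 3 defines the parameters.

| Source | Ratio | Objective |
|---|---|---|
| Chen et al. [2020] | $O(\sqrt{\Delta/b_{min}})$ | monotone submodular |
| Belgi and Nutov [2026] | $O(\log(2+\Delta/b_{min}))$ | monotone submodular |
| This paper | $O(\log^2(2+\min\{W/\Delta,\Lambda\}))$ | monotone submodular |
| This paper | $O(\log(2+D/b_{min}))$ | also of range $D\le\Delta$ |

Put $k=\Delta/b_{min}$. Our first bound is asymptotically better than $O(\log k)$ when $\log(2+\min\{W/\Delta,\Lambda\})=o(\sqrt{\log k})$. Our second is better when $D/b_{min}=k^{o(1)}$. Keeping the best of all the outputs gives the minimum of the ratios on every instance.

We make three contributions. First, we represent the feasible regions by polynomially many trees of polynomial size, in which both the depth and the loss in cost are $O(\log(2+W/\Delta))$. This leads to the algorithm HierORS. Second, we strengthen HierORS by selecting nodes according to their value, and by showing that an objective of range $D$ requires only an algorithm for budget $D$. Third, we apply the results to the two applications of Chen et al. and to Group Steiner Tree.

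## 2 Related Work

Regions in the form of connected subgraphs were studied by Cao et al. [2014] for additive objectives. That case has a constant-factor approximation [Johnson et al., 2000]. For submodular objectives, the square-root bound of Chen et al. [2020] builds on Kuo et al. [2014]. Cervenjak et al. [2026] give bounds in terms of the radius of an optimal tree.

Stronger bounds come from orienteering and Group Steiner Tree. Recursive greedy gives a logarithmic ratio in quasi-polynomial time [Chekuri and Pál, 2005], and Ghuge and Nagarajan [2020] save a $\log\log$ factor, also in quasi-polynomial time. After work of Rohwedder [2026], Chen and Zhu [2026], and Hajiaghayi and Yun [2026], Belgi and Nutov [2026] reached a logarithmic ratio in polynomial time. They also obtain $O(\log\min\{n,g\}\log g)$ for Group Steiner Tree, and note that this does not imply $O(\log L\log g)$. The latter bound is known on trees [Garg et al., 2000]. Our corollary is within a factor $\log L$ of it on all graphs.

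Several of our tools are adapted from earlier work:

- The search in Lemma 2 is a Lagrangian form of recursive greedy on trees [Calinescu and Zelikovsky, 2005; Chekuri et al., 2006].
- Reducing depth by grouping fractional values into powers of two is due to Garg et al. [2000]. Our radii and disjoint balls follow facility location arguments such as that of Mettu and Plaxton [2003].
- Telescoping ratios of ball sizes appear in Fakcharoenphol et al. [2004]. Chen and Zhu [2026] and Hajiaghayi and Yun [2026] use them, as we do, to bound the size of a representation.
- Multiplicative weights were used to construct families of trees by Charikar et al. [1998] and Räcke [2008].
- Locality of a submodular objective was introduced by Krause et al. [2006], who proved bicriteria bounds. Passing greedy marginal values to an additive algorithm is an idea of Khuller et al. [2014], also used by Huang et al. [2015].

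## 3 Problem Formulation

The network $\mathcal G=(\mathcal V,\mathcal E)$ is connected and undirected. It has $n$ nodes, positive rational edge costs, and shortest-path distance $dis$. The objective $f:2^{\mathcal V}\to\mathbb Q_{\ge0}$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle with answers of polynomial length. We write $f(A\mid U)=f(A\cup U)-f(U)$. Applied to a subgraph, $f$ refers to its node set. Logarithms are binary.

**Definition 1. Region.** *A region is a connected subgraph of $\mathcal G$, possibly a single node. It is feasible if its edge costs sum to at most the budget $\Delta>0$.*

**Definition 2. ORS-SM.** *Find a feasible region that maximizes $f$.*

We denote the maximum by $OPT$ and assume $OPT>0$. An $\alpha$-approximation returns a feasible region of value at least $OPT/\alpha$. Chen et al. state the reciprocal of this ratio.

**Definition 3. Parameters.** *For $Q\subseteq\mathcal V$, let $mst(Q)$ be the cost of a minimum spanning tree of $Q$ in the metric $dis$. Put $W=mst(\mathcal V)$ and*

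$$M(x)=\frac1x\max_{o\in\mathcal V}\,mst(\{v: dis(o,v)\le x\}),\qquad \Lambda=\frac1{OPT}\sum_{v\in\mathcal V}f(\{v\}).$$

*The objective has range $D$ if $f(A\cup B)=f(A)+f(B)$ whenever $dis(A,B)>D$.*

Shortcutting a doubled spanning tree shows that $M(\Delta)\le 2W/\Delta$. Also $M(\Delta)\le n$ and $\Lambda\le n$.

**Theorem 1.** *There are deterministic polynomial-time algorithms for ORS-SM with the following ratios.*

*(a) For every monotone submodular objective, $O(\log^2(2+\min\{M(\Delta),\Lambda\}))$.*

*(b) Given $D\in(0,\Delta]$ such that the objective has range $D$, $O(\min\{\log(2+D/b_{min}),\ \log^2(2+M(D))\})$.*

We use three known results. Each is achieved by a deterministic polynomial-time algorithm.

**(F1)** For nonnegative additive $f$, ORS-SM has a $c_0$-approximation for an absolute constant $c_0$ [Johnson et al., 2000].

**(F2)** Suppose that edge capacities $y\ge0$ put capacity at least 1 on every cut separating two terminals. Then one can find a tree that contains the terminals and costs at most $2\sum_e \mathrm{cost}(e)\,y_e$ [Goemans and Williamson, 1995].

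**(F3)** Given two endpoints, a length bound and an integer $s\ge2$, one can find a walk within the bound, if one exists, of value $\Omega(1/\log s)\cdot\max f(Y)$. The maximum is over all sets $Y$ of at most $s$ nodes on a walk with these endpoints and within the bound [Belgi and Nutov, 2026, Theorem 3(i)].

**Lemma 1.** *For $x>0$, the nodes of a connected subgraph of cost $C$ can be covered by at most $\lfloor 2C/x\rfloor+1$ walks, each of cost at most $x$.*

*Proof.* Traverse a doubled spanning tree. Group the node occurrences by $\lfloor t/x\rfloor$, where $t$ is the cost travelled so far. ■

A region of cost at most $x$ has at most $\min\{n,1+x/b_{min}\}$ nodes, and three walks of cost at most $x$ cover it. Trying all endpoints in (F3) therefore gives an $O(\log(2+x/b_{min}))$-approximation for budget $x$. Only the first bound in Theorem 1(b) relies on (F3).

## 4 Approximation Algorithm HierORS

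HierORS takes a node $o$ and a set $Q\ni o$ whose nodes lie within distance $\Delta$ of $o$. It competes with $f(O\cap Q)$ for every feasible region $O$ that contains $o$. Put

$$h=\lceil\log(2+mst(Q)/\Delta)\rceil,\qquad f_{max}=\max_{v\in Q}f(\{v\}).$$

Since $mst(Q)\le(n-1)\Delta$, we have $2^h\le2(n+1)$. If $Q=\{o\}$ or $f_{max}=0$, the algorithm returns $o$, so we exclude these cases.

We first pass to unit lengths. Delete the edges of cost above $2\Delta$, and replace each remaining edge of cost $b$ by a path of $\lceil bn/\Delta\rceil$ unit edges. Let $G'=(V',E')$ be the component of $o$, and let $N=|V'|\le n+2n|\mathcal E|$. In this section, $d$ is the distance in $G'$, $B(v,t)$ is a closed ball, and $\delta(X)$ is the set of edges leaving $X$. The graph $G'$ has three properties.

**(P1)** A spanning tree of a feasible region containing $o$ becomes a tree with at most $2n$ nodes.

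**(P2)** We can compute a tree $\Gamma\supseteq Q$ in $G'$ with at most $2^hn$ edges. To do so, expand a minimum spanning tree of $Q$ into shortest paths in $\mathcal G$, each of cost at most $2\Delta$. A spanning tree of their union becomes at most $n\cdot mst(Q)/\Delta+n$ unit edges.

**(P3)** The original nodes on a walk with at most $n$ edges lie in a feasible region. Indeed, the original edges that the walk traverses in full connect these nodes and cost at most $\Delta$.

### 4.1 Searching a Hierarchy

A *hierarchy* is a rooted tree in which every vertex $u$ carries a walk $K_u$ of $G'$, possibly a single node. Every leaf carries a single node of $Q$. The weight of the root is the length of its walk. The weight of any other vertex $u$ is the length of $K_u$ plus the distance from $K_u$ to the walk of its parent.

A *selection* $S$ is either empty or a subtree containing the root. Its *nodes* are those carried by the leaves of the hierarchy that belong to $S$. We write $f(S)$ for their value and $w(S)$ for the total weight. The nodes of $S$ lie in a connected subgraph of $G'$ with at most $w(S)$ edges.

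**Lemma 2.** *Suppose every root-to-leaf path has at most $t$ vertices, and let $\mu>0$. In time polynomial in the size of the hierarchy, we can find a selection $S$ such that every selection $S^*$ satisfies*

$$t\,f(S)-\mu w(S)\ \ge\ f(S^*)-\mu w(S^*).$$

*Proof.* Let $t_u$ be the largest number of vertices on a path from $u$ down to a leaf. For a vertex $u$ and a node set $U$, we compute a subtree $S$ that is empty or rooted at $u$. We show that

$$t_u\,f(S\mid U)-\mu w(S)\ \ge\ f(S^*\mid U)-\mu w(S^*)\tag{1}$$

for every such subtree $S^*$. At a leaf, take the better of the two options.

At any other vertex, process the children in order. Start with $U_0=U$, let $S_i$ be the result for the $i$-th child and the set $U_{i-1}$, and add its nodes to obtain $U_i$. Let $S$ consist of $u$ and $S_1,\dots,S_m$. Let $S^*$ be nonempty, with parts $S_i^*$ under the children. By induction,

$$(t_u-1)f(S_i\mid U_{i-1})-\mu w(S_i)\ \ge\ f(S_i^*\mid U_{i-1})-\mu w(S_i^*).$$

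The terms $f(S_i\mid U_{i-1})$ sum to $f(S\mid U)$. Submodularity and monotonicity give

$$\sum_i f(S_i^*\mid U_{i-1})\ \ge\ f(S^*\mid U_m)\ \ge\ f(S^*\mid U)-f(S\mid U).$$

Summing over the children and subtracting $\mu$ times the weight of $u$ proves (1) for nonempty $S^*$. If the left side of (1) is negative, return the empty subtree instead. Then (1) holds for every $S^*$. Each vertex is processed once. ■

### 4.2 Building a Hierarchy

We build one hierarchy for each capacity vector $y\in\mathbb Q_{\ge0}^{E'}$. For a *level* $j\in\{0,\dots,h\}$, let $r_j(v)$ be the least integer $t\ge0$ such that

$$y(\delta(X))\ge2^{-j}\quad\text{for every }X\supseteq B(v,t)\text{ with }o\notin X.$$

These radii can be computed by minimum cuts. The definition gives

$$r_h(v)\le\dots\le r_0(v)\le d(v,o),\qquad |r_j(u)-r_j(v)|\le d(u,v).\tag{2}$$

**Lemma 3.** *For each $j$ we can compute a closed walk $Z_j$ through $o$ such that $d(v,Z_j)\le4r_j(v)$ for all $v\in V'$. Its length satisfies $|Z_j|\le\min\{8\cdot2^jy(E'),\,2N\}$.*

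*Proof.* Write $r=r_j$. Scan the nodes in nondecreasing order of $r$, starting with $o$. Keep $z$ if $B(z,2r(z))$ is disjoint from the corresponding balls of the nodes already kept. Every $v$ is then within distance $4r(v)$ of a kept node.

Contract $B(z,r(z))$ to a terminal for each kept $z$. Every cut separating two terminals has capacity at least $2^{-j}$. By (F2), we find a tree $T$ that contains the terminals and has at most $2\cdot2^jy(E')$ edges. Prune it so that all its leaves are terminals.

Each edge of $T$ at a terminal $z$ starts a path to another terminal, and these paths are edge-disjoint. The other terminals lie outside $B(z,2r(z))$. Hence each such path has more than $r(z)$ edges, and its first $r(z)$ edges lie in that ball. As the balls are disjoint, $\sum_z\deg_T(z)\,r(z)\le|E(T)|$.

Undo the contractions. For each edge of $T$ at $z$, join its end in $B(z,r(z))$ to $z$ by a shortest path. The result is connected, contains all kept nodes, and has at most $4\cdot2^jy(E')$ edges. Let $Z_j$ traverse a doubled spanning tree of it. ■

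A *scale* is a power of two between $1$ and $2N$. Apart from its root and leaves, the hierarchy consists of segments and hubs.

**Segments.** For a level $i\ge1$ and a scale $\tau$, cut $Z_i$ into consecutive walks of $\tau$ edges, starting at $o$. The last walk may be shorter. We call these walks the $(i,\tau)$-segments. For each node $z$, fix an $(i,\tau)$-segment $P_{i,\tau}(z)$ that contains a node of $Z_i$ nearest to $z$.

**Hubs.** For a scale $\sigma$, scan the nodes in nonincreasing order of $|B(z,4\sigma)|$. Keep $z$ if this ball is disjoint from the balls of the nodes already kept, and let $N_\sigma$ be the kept set. Every node $c$ then has a representative $z_\sigma(c)\in N_\sigma$ with

$$d(c,z_\sigma(c))\le8\sigma,\qquad |B(z_\sigma(c),4\sigma)|\ge|B(c,4\sigma)|.\tag{3}$$

A hub is a triple $(z,\sigma,j)$, where $z\in N_\sigma$ and $j$ is a level. It carries the single node $z$. It is *eligible* for $v$ if $d(z,v)\le10\sigma$ and $|B(z,4\sigma)|\ge|B(v,\sigma)|$.

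**Chains.** A chain for $v\in Q$ is a sequence that starts with $Z_0$, lists one or more hubs eligible for $v$, and ends with $v$. The scales of its hubs strictly decrease, and their levels strictly increase. Between consecutive hubs $(z',\sigma',j')$ and $(z,\sigma,j)$ with $\sigma'\ge16$, the chain may also list the segment $P_{j'+1,\sigma'/16}(z)$.

The hierarchy $\mathcal T_y$ is the prefix tree of all chains. Each vertex carries the walk of the last entry of its prefix.

**Lemma 4.** *Every root-to-leaf path of $\mathcal T_y$ has at most $2h+3$ vertices, and $\mathcal T_y$ can be built in polynomial time.*

*Proof.* A chain has at most $h+1$ hubs and $h$ segments. Fix $v$ and $\sigma$. The balls $B(z,4\sigma)$ of the eligible nodes $z\in N_\sigma$ are disjoint and lie in $B(v,16\sigma)$. So the number of these nodes is at most

$$q_\sigma=|B(v,16\sigma)|\,/\,|B(v,\sigma)|.$$

The product of the $q_\sigma$ telescopes and is at most $N^4$. Since $q_\sigma\ge1$, the scales and nodes of the hubs can be chosen in at most $\prod_\sigma(1+q_\sigma)\le4N^5$ ways. There are at most $2^{h+1}$ choices of levels and $2^h$ choices of where to list segments. As $2^h\le2(n+1)$, all chains can be listed in polynomial time. ■

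### 4.3 The Weight of a Region

An $(i,\tau)$-segment $P$ with first node $p$ is *light* if

$$6\tau\le r_{i-1}(p)\le34\tau.$$

For each light $P$, compute a set $X_P\supseteq B(p,2\tau)$ with $o\notin X_P$ and $y(\delta(X_P))<2^{1-i}$. Such a set exists because $2\tau<r_{i-1}(p)$. The *load* $a_e$ of an edge $e$ is the sum of the scales $\tau$ of the light segments $P$ with $e\in\delta(X_P)$. For a subgraph $O$, let $a(O)$ be the total load of its edges.

**Lemma 5.** *The loads satisfy $\sum_e a_ey_e\le48h\,y(E')$ and $a_e\le6hN$.*

*Proof.* A light segment has exactly $\tau$ edges. A shorter one would end at $o$, giving $r_{i-1}(p)<\tau$ by (2).

Consider one step of $Z_i$, with an end $u$. If this step belongs to a light $(i,\tau)$-segment, then (2) gives $5\tau\le r_{i-1}(u)\le35\tau$. At most three powers of two satisfy these inequalities. So the scales of the light segments of level $i$ sum to at most $3|Z_i|$.

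By Lemma 3, $a_e\le 6hN$ and

$$\sum_e a_ey_e\le\sum_{i=1}^h2^{1-i}\cdot3\cdot8\cdot2^i\,y(E')=48h\,y(E').\qquad ■$$

The next lemma is the main step. Where the radius $r_j$ rises moderately from one level to the next, we join hubs directly. Where it jumps over many scales, a single segment bridges the jump.

**Lemma 6.** *Suppose $r_h(v)=0$ for all $v\in Q$. Let $O$ be a tree of $G'$ that contains $o$ and has at most $2n$ nodes. Then $\mathcal T_y$ has a selection with node set $O\cap Q$ and weight at most*

$$8y(E')+16n+2312\cdot16(h+1)n+147\,a(O).$$

*Proof.* We construct an auxiliary tree and map it into $\mathcal T_y$.

**1) Centers.** For each level $j$, scan the nodes of $O$ in nondecreasing order of $r_j$. Keep $c$ if $B(c,r_j(c)/4)$ is disjoint from the corresponding balls of the nodes already kept. Call the kept set $C_j$. By (2), every $v\in O$ has a center $c_j(v)\in C_j$ with

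$$d(v,c_j(v))\le r_j(v)/2,\qquad r_j(v)/2\le r_j(c_j(v))\le r_j(v).\tag{4}$$

For $c\in C_j$, let $\sigma(c,j)$ be the least scale greater than $r_j(c)$. It is at most $2(r_j(c)+1)$. The path in $O$ from $c$ to $o$ has at least $r_j(c)$ edges, so $B(c,r_j(c)/4)$ contains at least $(r_j(c)+1)/4$ nodes of $O$. These balls are disjoint, so

$$\sum_{c\in C_j}\sigma(c,j)\le16n.\tag{5}$$

Label the pair $(c,j)$ with the hub $(z_\sigma(c),\sigma,j)$, where $\sigma=\sigma(c,j)$.

**2) Parents.** The auxiliary tree has root $Z_0$. Every $v\in O\cap Q$ has $r_h(v)=0$, so $v\in C_h$ and $\sigma(v,h)=1$. Attach $v$ as a leaf below the pair $(v,h)$. Its weight is at most 8 by (3).

Now consider a pair $(c,j)$, and write $\sigma=\sigma(c,j)$ and $z=z_\sigma(c)$. Let $i\le j$ be the least level with $r_i(c)<4\sigma$. It exists because $r_j(c)<\sigma$. Lemma 3 and (3) give

$$d(z,Z_i)\le24\sigma.\tag{6}$$

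If $i=0$, the parent of the pair is the root, and its weight is at most $24\sigma$.

Suppose $i\ge1$. Put $R=r_{i-1}(c)\ge4\sigma$, $c'=c_{i-1}(c)$ and $\sigma'=\sigma(c',i-1)$. By (4), $R/2<\sigma'\le2R$. Since scales are powers of two,

$$\sigma'\ge4\sigma,\qquad \sigma'/2\le R<2\sigma',\qquad d(c,c')\le\sigma'.\tag{7}$$

*Case A: $\sigma'\le256\sigma$.* The parent is $(c',i-1)$. By (3) and (7), the weight of $(c,j)$ is at most $8\sigma+9\sigma'\le2312\sigma$.

*Case B: $\sigma'\ge512\sigma$.* Put $\tau=\sigma'/16\ge32\sigma$. The parent is the segment $P=P_{i,\tau}(z)$, and we say that $(c,j)$ *uses* $P$. The weight of $(c,j)$ is at most $24\sigma$ by (6). If $p$ is the first node of $P$, then

$$d(c,p)\le8\sigma+24\sigma+\tau\le2\tau.\tag{8}$$

By (7), $8\tau\le R<32\tau$. Together with (2) and (8), this shows that $P$ is light. Moreover $c\in X_P$, so $O$ has an edge in $\delta(X_P)$.

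Each used segment $P$ appears once in the auxiliary tree. Choose one pair that uses it, and make the corresponding pair $(c',i-1)$ the parent of $P$. This parent has scale $16\tau$. The weight of $P$ is at most $\tau+2\tau+9\cdot16\tau=147\tau$.

Levels strictly decrease from each pair to the next pair above it, so the construction gives a tree. Delete the vertices that have no leaf $v\in O\cap Q$ below them, keeping these leaves.

**3) The paths are chains.** Let $(c,j)$ be a pair of scale $\sigma$, and let $(c',j')$ be the next pair above it, of scale $\sigma'$. In both cases $\sigma'\ge4\sigma$. We claim that $d(c,c')\le\frac54\sigma'$. In Case A this follows from (7). In Case B, apply (8) to $(c,j)$ and to the chosen user of the segment, and apply (7) to that user. This gives $d(c,c')\le4\tau+\sigma'=\frac54\sigma'$.

Summing a geometric series, every pair $(c,j)$ of scale $\sigma$ above a leaf $v$ satisfies $d(v,c)\le2\sigma$. Thus $B(v,\sigma)\subseteq B(c,4\sigma)$, and by (3) its hub is eligible for $v$. Each segment on the path is the one permitted between its two hubs. So the labels on every root-to-leaf path form a chain.

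Map each auxiliary vertex to its sequence of labels from the root. This preserves parents and weights, and it may identify some vertices. The image is a selection with node set $O\cap Q$.

**4) Total weight.** The root weighs at most $8y(E')$, and the leaves weigh at most $16n$. By (5), the pairs weigh at most $2312\cdot16(h+1)n$. Every used segment $P$ is light and has an edge of $O$ in $\delta(X_P)$. So the scales of the used segments sum to at most $a(O)$, and their weights sum to at most $147\,a(O)$. ■

### 4.4 The Algorithm and Its Error Bound

It remains to find capacities for which the unknown optimum has small load. Algorithm 1 does this by raising the capacity of heavily loaded edges. It uses

$$A=6hN,\qquad I=\lceil A\log(2|E'|)\rceil,\qquad C=2^{17}.$$

> **Algorithm 1: HierORS$(o,Q)$**
>
> 1. Build $G'$ and $\Gamma$. Set $x_e\leftarrow1$ for all $e\in E'$.
> 2. **repeat** $I$ times
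> 3. &emsp; Set $y_e\leftarrow n\,x_e/x(E')+2^{-h}\mathbf 1[e\in\Gamma]$.
> 4. &emsp; Build $\mathcal T_y$ and the loads $a_e$.
> 5. &emsp; **for** $\ell=0,\dots,\lfloor\log n\rfloor$
> 6. &emsp;&emsp; Find $S$ by Lemma 2, with $t=2h+3$ and $\mu=2^\ell f_{max}/(2Chn)$.
> 7. &emsp;&emsp; Cover the nodes of $S$ by walks of at most $n$ edges (Lemma 1), and record their regions (P3).
> 8. &emsp; Set $x_e\leftarrow x_e(1+a_e/A)$ for all $e$.
> 9. **return** the recorded region of largest value.

**Lemma 7.** *For every feasible region $O$ containing $o$, the hierarchy of some round has a selection with node set $O\cap Q$ and weight at most $Chn$.*

*Proof.* Replace $O$ by the tree given by (P1). In every round, $y(E')\le2n$ by (P2). Also $r_h=0$ on $Q$, since $\Gamma$ connects $Q$ to $o$ by edges of capacity at least $2^{-h}$.

Lemma 5 gives $\sum_e a_ex_e\le96h\,x(E')$. Hence one round multiplies $x(E')$ by at most $1+96h/A$. Let $\bar a_e$ be the average load of $e$ over the rounds. We have $a_e\le A$, and $1+u\ge2^u$ for $u\in[0,1]$. So the final weights satisfy

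$$2^{I\bar a_e/A}\le x_e\le|E'|\exp(96hI/A).$$

It follows that $\bar a_e\le1+96h/\ln2\le140h$. Since $O$ has fewer than $2n$ edges, $a(O)\le280hn$ in some round. Lemma 6 bounds the weight in that round by

$$32n+2312\cdot32\,hn+147\cdot280\,hn\le Chn.\qquad ■$$

**Theorem 2.** *HierORS$(o,Q)$ returns a feasible region of value at least $f(O\cap Q)/(8Ch(2h+3))$ for every feasible region $O$ containing $o$.*

*Proof.* Feasibility is (P3). Let $F$ be the maximum of $f(O\cap Q)$ over these regions. Every node of $Q$ lies in one of them, so $f_{max}\le F\le nf_{max}$. Thus some choice of $\ell$ gives $F/4<\mu Chn\le F/2$.

Take this $\ell$ and the round given by Lemma 7 for a maximizing region. Lemma 2 gives

$$t\,f(S)\ge F/2+\mu w(S).$$

Line 7 covers the nodes of $S$ by at most $1+2w(S)/n$ regions. By subadditivity, one of them has value at least

$$\frac{F/2+\mu w(S)}{t\,(1+2w(S)/n)}\ \ge\ \frac{\min\{F/2,\ \mu n/2\}}{t}\ \ge\ \frac{F}{8Cht}.\qquad ■$$

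Run HierORS for every node $o$, with $Q=\{v:dis(o,v)\le\Delta\}$. If $o$ lies in an optimal region, then $Q$ contains that region. So the best output has ratio $O(\log^2(2+M(\Delta)))$.

## 5 Improved HierORS

The parameter $M(\Delta)$ counts nodes of little value, and it ignores the structure of the objective. We address these two points in turn.

### 5.1 Selecting Nodes by Value

For each node $o$, let $V_o=\{v:dis(o,v)\le\Delta\}$ and start with $Q=\{o\}$. Repeat the following steps.

1. Run HierORS$(o,Q)$ and record the output.
2. Apply (F1) with weight $f(\{v\})$ on each node of $V_o\setminus Q$ and weight zero elsewhere.
3. If the resulting region has weight zero, stop. Otherwise add its nodes in $V_o$ to $Q$.

Return the best region recorded over all $o$.

**Theorem 3.** *This algorithm has ratio $O(\log^2(2+\Lambda))$.*

*Proof.* Let $O$ be an optimal region and let $o\in O$. As long as $\sum_{v\in O\setminus Q}f(\{v\})>OPT/2$, step 3 adds nodes whose singleton values sum to more than $OPT/(2c_0)$. All singleton values sum to $\Lambda\cdot OPT$. So after $s\le\lceil2c_0\Lambda\rceil$ additions the inequality fails, and then $f(O\cap Q)\ge OPT/2$ by subadditivity.

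The nodes of one addition lie in a feasible region. They can therefore be spanned in the metric at cost $2\Delta$ and joined to $o$ at cost $\Delta$. Thus $mst(Q)\le3s\Delta$, and Theorem 2 applies with $h=O(\log(2+\Lambda))$. ■

Theorems 2 and 3 give the ratio in Theorem 1(a).

### 5.2 Objectives of Bounded Range

Fix $D\in(0,\Delta]$. For a region $O$, let $Far(O)=\{v:dis(v,O)>D\}$. Define

$$OPT_D=\max_{O\text{ feasible}}f(O\mid Far(O)).$$

This benchmark is defined for every objective, and it equals $OPT$ when $f$ has range $D$.

> **Algorithm 2: LocalORS$(D)$**
>
> 1. Set $U\leftarrow\emptyset$ and $\omega(v)\leftarrow0$ for all $v\in\mathcal V$.
> 2. Find a *piece* $P$, that is, an approximate solution for objective $f(\cdot\mid U)$ and budget $D$.
> 3. If its *gain* $f(P\mid U)$ is zero, go to line 5.
> 4. For each $v\in P\setminus U$ in turn, set $\omega(v)\leftarrow f(\{v\}\mid U)$ and add $v$ to $U$. Go to line 2.
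> 5. **return** the region found by (F1) for weights $\omega$ and budget $\Delta$.

**Theorem 4.** *If line 2 uses an $\alpha$-approximation, then LocalORS returns a feasible region of value at least $OPT_D/(30c_0\alpha)$.*

*Proof.* Submodularity gives $f(S)\ge\omega(S)$ for every node set $S$. So it suffices to show that some feasible region has weight at least $OPT_D/(30\alpha)$. Assume $OPT_D>0$, and let $O$ attain it.

Call a piece *near* if it has a node within distance $D$ of $O$. All other pieces lie in $Far(O)$. At any time, let $U_{far}$ be the union of the other pieces chosen so far, and let $G$ be the total gain of the near ones. Adding the near pieces to $U_{far}$ in their original order shows that $f(U)\le f(U_{far})+G$. Hence

$$f(O\mid U)\ \ge\ f(O\mid U_{far})-G\ \ge\ OPT_D-G.\tag{9}$$

By Lemma 1, $O$ is covered by at most $m=\lfloor2\Delta/D\rfloor+1\le3\Delta/D$ regions of cost at most $D$. Let $G^*$ be the total gain of the first $m$ near pieces, or of all near pieces if there are fewer. We claim that $G^*\ge OPT_D/(2\alpha)$.

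This is clear if $G^*\ge OPT_D/2$. Otherwise, consider any time at which fewer than $m$ near pieces have been chosen. By (9), one of the covering regions has marginal value above $OPT_D/(2m)$. So the loop continues, and its next piece gains at least $OPT_D/(2m\alpha)$. The loop is finite, so there are $m$ near pieces with this gain. The claim follows.

Join each of these at most $m$ pieces to $O$ by a shortest path. The resulting connected subgraph has weight at least $G^*$ and cost at most $\Delta+2mD\le7\Delta$. By Lemma 1, at most 15 feasible regions cover it. One of them has weight at least $G^*/15$. ■

Each residual objective $f(\cdot\mid U)$ is monotone, submodular and zero on the empty set. In line 2 we may therefore take the better output of (F3) and of HierORS, both run with budget $D$. This gives the ratio in Theorem 1(b).

### 5.3 Time Complexity of the Proposed Algorithms

HierORS runs $I=O(hN\log N)$ rounds. Each round computes polynomially many minimum cuts and $h+1$ Steiner trees. It then makes $O(\log n)$ passes over a hierarchy with $O(n^3N^5)$ leaves. The loads are integers, so the numbers $x_e$ have $O(I\log A)$ bits.

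The loops in Section 5.1 and in LocalORS add a node in every iteration but the last, so each runs at most $n+1$ times. All algorithms are thus deterministic and polynomial, with an exponent independent of $M(\Delta)$, $\Lambda$ and $D$. This completes the proof of Theorem 1. We have not optimized the exponents or the constants.

## 6 Case Studies

We apply the bounds to the two objectives considered by Chen et al. [2020]. These are worst-case guarantees, and we report no experiments.

### 6.1 Case Study 1: Most Influential Region

Let $P_u^v$ be the probability that user $u$ visits location $v$. The objective is

$$f(R)=\sum_u\Big(1-\prod_{v\in R}(1-P_u^v)\Big).$$

If the probabilities of each user sum to at most one, then $f$ is within a factor $1-1/e$ of an additive function, and (F1) already gives a constant ratio. We allow arbitrary probabilities.

Call a user *local* if the locations with $P_u^v>0$ are pairwise within distance $D\le\Delta$. A local user who can visit a region $O$ cannot visit $Far(O)$. So if local users supply at least half the value of some optimal region, then $OPT_D\ge OPT/2$. Theorem 4 then gives the ratio $O(\log(2+D/b_{min}))$, however large the budget is.

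### 6.2 Case Study 2: Most Diversified Region

Here $f(R)$ counts the distinct keywords in $R$. Suppose each keyword occurs at no more than $L$ locations, and an optimal region contains a fraction $\varphi$ of all keywords. Then $\Lambda\le L/\varphi$, and Theorem 3 gives the ratio $O(\log^2(2+L/\varphi))$.

The covering version is Group Steiner Tree: find a cheapest tree that contains a given root and meets each of $g$ groups of nodes.

**Corollary 1.** *Group Steiner Tree on undirected graphs with groups of size at most $L$ has a deterministic polynomial-time $O(\log^2(2+L)\log(2g))$-approximation.*

*Proof.* Contract the edges of cost zero, and assume that the optimal cost $C^*$ is positive. Try budgets by doubling, so that one of them satisfies $C^*\le\Delta\le2C^*$. Remove from the groups all nodes farther than $\Delta$ from the root.

While $g'>0$ groups remain unmet, let $f$ count how many of them a set meets. Then $OPT=g'$ and $\Lambda\le L$. Theorem 3 finds a region that meets $\Omega(g'/\log^2(2+L))$ of them. Buy this region and a path to the root, at total cost at most $2\Delta$.

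After $O(\log^2(2+L)\log(2g))$ rounds, every group is met. Abandon a budget if a round makes no progress, and return a spanning tree of the cheapest complete solution. ■

The earlier bounds are $O(L)$ [Slavík, 1997], $O(\log n\log L\log g)$ [Garg et al., 2000; Fakcharoenphol et al., 2004], and $O(\log\min\{n,g\}\log g)$ [Belgi and Nutov, 2026]. For example, when $L=\log^3g$ and $n\ge g$, the best of these is $O(\log^2g)$. Corollary 1 gives $O(\log g\,(\log\log g)^2)$.

### 6.3 Limits on Further Improvement

Halperin and Krauthgamer [2003] rule out the ratio $\log^{2-\epsilon}g$ for Group Steiner Tree, for every fixed $\epsilon>0$, unless NP has quasi-polynomial-time Las Vegas algorithms. Their instances have $\log n=\Theta(\log g)$.

The proof of Corollary 1 turns any $\alpha$-approximation for ORS-SM into an $O(\alpha\log g)$-approximation for that problem. In this reduction we may first raise all edge costs to at least $\Delta/n$, keep the group nodes within distance $2\Delta$ of the root, and use the budget $4\Delta$. The objective then has range $D=4\Delta$, and each of our parameters is $O(n)$.

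Under the same assumption, ORS-SM therefore has no polynomial-time $O(\log^{1-\epsilon}p)$-approximation, where $p$ is any of $2+\Delta/b_{min}$, $2+D/b_{min}$, $2+M(\Delta)$ and $2+\Lambda$. So the exponent in our bound for $D/b_{min}$ is optimal, while the optimal exponent for $M(\Delta)$ and $\Lambda$ lies between one and two.

## 7 Conclusion

For monotone submodular objectives, ORS-SM can be approximated within a squared logarithm of the smaller of $2+W/\Delta$ and $2+\Lambda$. For objectives of range $D\le\Delta$, it can be approximated within a logarithm of $2+D/b_{min}$. None of these ratios grows with the budget.

Two questions remain open. The first is whether the square can be removed, which would give $O(\log L\log g)$ for Group Steiner Tree on general graphs. The second is whether the ratio $o(\log(\Delta/b_{min}))$ can be achieved in polynomial time on all instances.
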